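\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\tT}{\tilde\Theta}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\bD}{\bar\Delta}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\spn}{\mathrm{span}}

\title{Sampled Hessians Beat Sampled Gradients\\ at Escaping Saddle-Points under Strong Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
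We determine, up to logarithms, how many stochastic oracle calls are needed to find an $\ep$-local minimizer in high dimension under the strong growth condition. Roy, Balasubramanian, Ghadimi and Mohapatra stated the rates $\tO(\ep^{-2})$ for a first-order method and $\tO(\ep^{-5/2})$ for a second-order method. We show that, when the Hessian noise is bounded in Frobenius norm, the optimal rates are these two in the opposite order. Every first-order method that draws a fresh sample per call needs $\tilde\Omega(\ep^{-5/2})$ calls, even if each sample has a Lipschitz gradient and the relative gradient noise is arbitrarily small. The stated first-order rate therefore cannot hold. Second-order methods have complexity $\tT(\ep^{-2-1/(2q-2)})$ when the Frobenius norm of the Hessian noise has a bounded $q$-th moment. Under the fourth-moment assumption of Roy et al.\ this is $\tT(\ep^{-13/6})$. Their second-order rate can thus be improved, and no algorithm reaches the deterministic rate $\ep^{-3/2}$.
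\end{abstract}

\section{Introduction}

A model that fits all of its training data produces no gradient noise at its solutions. The strong growth condition (SGC) is a quantitative form of this property: it bounds the noise by a multiple of the true gradient. Under SGC, stochastic gradient descent finds stationary points as quickly as gradient descent does \cite{VBS19}. It is natural to hope that noise is equally harmless when the goal is to leave saddle-points and reach a local minimizer.

We study this question for the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ f(x),\qquad f(x)=\E_\xi F(x,\xi),
\end{equation}
in the model of Roy, Balasubramanian, Ghadimi and Mohapatra \cite{RBGM20}. They state that perturbed stochastic gradient descent (PSGD) finds an $\ep$-local minimizer with $\tO(\ep^{-2})$ stochastic gradients. They also show that the stochastic cubic-regularized Newton method (SCRN) uses $\tO(\ep^{-5/2})$ stochastic gradients and Hessians, provided that the Hessian noise has a bounded fourth moment in Frobenius norm. They expect that SCRN cannot do better, and in particular cannot attain the deterministic rate $\ep^{-3/2}$, without a further assumption on the Hessians.

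Our first result is that the first-order complexity is $\tT(\ep^{-5/2})$ (Theorem~\ref{th:first}). The lower bound applies to all randomized algorithms and to every growth constant $\rho>1$, and it holds although every sample loss is smooth. With exact gradients, that is for $\rho=1$, the complexity is $\tT(\ep^{-7/4})$. The proof uses the noise as a memory. Each stochastic gradient carries a small record of how much of the escape direction it contains, and later samples read these records and cancel the negative curvature.

Our second result is that sampled Hessians are strictly more useful (Theorem~\ref{th:second}). Under the assumptions of \cite{RBGM20} the second-order complexity is $\tT(\ep^{-13/6})$, and for bounded Hessian noise it is $\tT(\ep^{-2})$. The optimal method takes too few samples to estimate the Hessian to the target accuracy. It uses them to select a subspace, and lets stochastic gradients search from there. Table~\ref{tab:rates} collects the rates.

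\medskip
\textbf{More Related Works.} Arjevani et al.\ \cite{ACD20} prove that zero-respecting algorithms need $\Omega(\ep^{-3}+\gamma^{-5})$ stochastic gradients and Hessians to reach gradient norm $\ep$ and curvature $-\gamma$, under variance bounds and without SGC. Wu et al.\ extend this to randomized algorithms and scalar sample losses, as reported in \cite[Section 2]{CWZ26}. At $\gamma=\sqrt\ep$ the curvature term is $\ep^{-5/2}$. These bounds allow Hessian queries, so by Theorem~\ref{th:second} they cannot carry over to our class once more than two moments are bounded. Chen et al.\ \cite{CWZ26} obtain $\tT(\ep^{-3}+\gamma^{-3})$ when samples have Lipschitz Hessians and can be reused. For exact gradients, the rate $\ep^{-7/4}$ of \cite{JNJ18} is optimal up to logarithms \cite{Zho26,ZWZ26}.

We borrow several tools. Gated chains and random rotations are from \cite{CDHS20}, and the chain of saddles and its concealment by rare events are from \cite{ACD20,ACD23}. Our second-order lower bound adapts these to SGC. Gradients that encode past samples in the iterate were used for generalization lower bounds in \cite{SSK24}. Our upper bounds search for negative curvature with gradient differences, as in \cite{XJY18,AL18}, and couple two runs, as in \cite{JNG19}. The first-order upper bound is essentially the SGC version of the bound of \cite{JNG19} for Lipschitz stochastic gradients. The main new ingredients are the record-keeping construction and the subspace selection.

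\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & \multicolumn{3}{c|}{\textbf{With SGC (this paper)}} & Stated in & Exact\\ \cline{2-4}
Oracle & $q=2$ & $q=4$ & $q=\infty$ & \cite{RBGM20} & derivatives\\ \hline
First-order & $\tT(\ep^{-5/2})$ & $\tT(\ep^{-5/2})$ & $\tT(\ep^{-5/2})$ & $\tO(\ep^{-2})$ & $\tT(\ep^{-7/4})$\\ \hline
Second-order & $\tT(\ep^{-5/2})$ & $\tT(\ep^{-13/6})$ & $\tT(\ep^{-2})$ & $\tO(\ep^{-5/2})$, $q=4$ & $\Theta(\ep^{-3/2})$\\ \hline
\end{tabular}
\caption{Oracle calls needed for an $\ep$-local minimizer in high dimension, when the Frobenius norm of the Hessian noise has a bounded $q$-th moment. The last column is from \cite{JNJ18,ZWZ26,NP06,CDHS20}.}
\label{tab:rates}
\end{table}

\section{Preliminaries}

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants. In \eqref{eq:problem}, each $F(\cdot,\xi)$ is $C^2$, and its gradient and Hessian are unbiased for those of $f$.

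\begin{assumption}[Regularity]\label{as:reg}
We have $f(0)-\inf f\le\Delta$, the gradient of $f$ is $L_G$-Lipschitz, and the Hessian of $f$ is $L_H$-Lipschitz.
\end{assumption}

\begin{assumption}[SGC]\label{as:sgc}
For a given $\rho>1$ and all $x$, $\ \E\|\nabla F(x,\xi)\|^2\le\rho\|\nabla f(x)\|^2$.
\end{assumption}

\begin{assumption}[Hessian noise]\label{as:hess}
For a given $q\in[2,\infty]$ and all $x$, the random variable $\|\nabla^2F(x,\xi)-\nabla^2f(x)\|_F$ has $L^q$ norm at most $\sigma_2$.
\end{assumption}

A \emph{$q$-instance} is a problem that satisfies all three assumptions. The analysis of SCRN in \cite{RBGM20} concerns $4$-instances. Every $\infty$-instance is a $q$-instance for all $q$.

A call to the \emph{first-order oracle} at $x$ draws a fresh sample $\xi$ and returns $\nabla F(x,\xi)$. The \emph{second-order oracle} also returns $\nabla^2F(x,\xi)$. Our lower bounds remain true if $F(x,\xi)$ is returned as well. Algorithms may be randomized and adaptive, may query and output arbitrary points, and are charged only for oracle calls.

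\begin{definition}[$\ep$-Local Minimizer]
A point $x$ is an $\ep$-local minimizer if $\|\nabla f(x)\|\le\ep$ and $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{L_H\ep}$.
\end{definition}

This is the threshold used in \cite[Section 3]{RBGM20}. Their Definition 2.1 has $L_H\sqrt\ep$ in its place, which affects no exponent.

Throughout, $\Delta,L_G,L_H,\sigma_2>0$ and $\rho>1$ are fixed, and $\ep$ is sufficiently small in terms of them. Put
\[
\bD=\frac{\Delta\sqrt{L_H}}{\ep^{3/2}},\qquad L=\frac{L_G}{\sqrt{L_H\ep}},\qquad \sigma=\frac{\sigma_2}{\sqrt{L_H\ep}}.
\]
Replacing $F(x,\xi)$ by $L_H^{1/2}\ep^{-3/2}F(\sqrt{\ep/L_H}\,x,\xi)$ turns $(\Delta,L_G,L_H,\sigma_2,\ep)$ into $(\bD,L,1,\sigma,1)$ and preserves $\rho$. The algorithms and proofs are written in these units. One may think of $\bD\asymp\ep^{-3/2}$ as the number of saddle-points to be escaped, and of the rest of each bound as the cost of one escape.

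\section{Stochastic First-Order Methods}

\begin{algorithm}[t]
\caption{Stochastic Gradient Descent with Escape Steps}\label{alg:main}
\textbf{Input:} $x_0=0$, $I$, $\alpha$, $\beta$, $\eta$, $m$, and $\pi=1/(2\rho L)$. Every sample below is fresh.\\
\textbf{for} $i=0$ to $I-1$ \textbf{do}\\
\hspace*{1em}With probability $1-\pi$, \textbf{update} $x_{i+1}=x_i-\nabla F(x_i,\xi)/(\rho L)$. Otherwise take an \emph{escape step}:\\
\hspace*{2em}\textbf{Set} $(\lambda,\cV)=(1,\R^d)$ (first-order), or get $(\lambda,\cV)$ from Algorithm~\ref{alg:sub} at $x_i$ (second-order).\\
\hspace*{2em}\textbf{Set} $r=\alpha/\sqrt\lambda$.\\
\hspace*{2em}\textbf{Sample} $z_0$ uniformly from the sphere of radius $\beta r$ in $\cV$ (take $z_0=0$ if $\cV=\{0\}$).\\
\hspace*{2em}\textbf{Sample} $t^*$ uniformly from $\{0,\dots,m-1\}$, and for $0\le t<m$ compute
\begin{equation}\label{eq:inner}
z_{t+1}=z_t-\eta\big(\nabla F(x_i+z_t,\xi_t)-\nabla F(x_i,\xi_t')\big).
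\end{equation}
\hspace*{2em}\textbf{Update} $x_{i+1}=x_i\pm\sqrt\lambda\,z_{t^*}$ with a fair sign if $\max_{t\le t^*}\|z_t\|\le r$, and $x_{i+1}=x_i$ if not.\\
\textbf{end for}\\
\textbf{Output} a uniformly random one of $x_0,\dots,x_{I-1}$.
\end{algorithm}

In this section we show that one escape costs about $\sigma^2\asymp1/\ep$ stochastic gradients. We first describe the lower bound informally. Suppose that $f$ looks like $-y^2/2$ along an unknown coordinate $y$. A random unit vector has $|y|\approx d^{-1/2}$, and an algorithm amplifies this component by feeding gradients back into its queries. The usual way to prevent this is to put all the negative curvature into rare samples. If sample Hessians are bounded by $\sigma$, such samples must have probability about $1/\sigma$ or more, so this only gives a cost of $\sigma$.

Our samples all have the negative curvature. Each answer also contains a tiny \emph{label} in a fresh direction, and a \emph{record} of its own $y$-component filed under that label. An algorithm that does not know the basis cannot separate these parts. When they come back inside a query, the sample copies the records to its answer at twice the gain. Reading the records of $n$ labels takes curvature about $\sqrt n$, which is affordable up to $n\approx\sigma^2$. After logarithmically many copies the gain is so large that the sample can subtract the recorded part of $y$ using almost no curvature. The resulting bias is so small that it can be repaid by a smooth sample too rare to be seen. Amplification therefore stops after logarithmically many generations, while $y$ is still tiny.

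The matching upper bound is attained by Algorithm~\ref{alg:main}. For suitable absolute constants $c_1,C_1,c_2$, both of its versions use
\begin{equation}\label{eq:par}
\iota=\lceil\log_2(8L+8\sigma)\rceil,\qquad \beta^2=\frac{c_1}{\iota},\qquad \alpha=\frac{c_1}{\iota\cT},\qquad m=\frac{\cT}{\eta},\qquad I=\Big\lceil\frac{10^7\,\bD\,\iota\cT}{\pi\alpha^2}\Big\rceil .
\end{equation}
The values of $\cT$ and $\eta$ are given in the theorems, and $\eta$ is rounded down so that $m$ is an integer.

\begin{theorem}\label{th:first}
\begin{enumerate}[label=\alph*),leftmargin=15pt]
\item Let $d\ge\exp(C\log^2(1/\ep))$. For every algorithm that makes at most
\[
\frac{c\,\bD\sigma^2}{\log^2(1/\ep)}=\frac{c\,\Delta\sigma_2^2}{\sqrt{L_H}\,\ep^{5/2}\log^2(1/\ep)}
\]
first-order calls, there is an $\infty$-instance on which it outputs an $\ep$-local minimizer with probability at most $0.1$. This instance satisfies, for all $x$ and $\xi$,
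\begin{equation}\label{eq:sure}
\|\nabla F(x,\xi)-\nabla f(x)\|\le\sqrt{\rho-1}\,\|\nabla f(x)\|,
\end{equation}
and every $\nabla F(\cdot,\xi)$ is $2\sigma_2$-Lipschitz.
\item Choose \eqref{eq:par} with $\cT=C_1(\iota+\log d)$ and $\eta=c_2/(\rho L+\sigma^2\cT)$. On every $2$-instance, with probability at least $0.9$, the first-order version of Algorithm~\ref{alg:main} outputs an $\ep$-local minimizer within $\tO(\bD(\rho L+\sigma^2))=\tO(\ep^{-5/2})$ calls. Here $\tO$ hides powers of $\log(d/\ep)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part a) contradicts \cite[Theorem 3.1(a)]{RBGM20}, even if that bound is allowed to hide powers of $\log d$ and the samples are assumed to have Lipschitz gradients. Indeed, a random iterate of PSGD would succeed with probability close to $1/2$ after $\tO(\ep^{-2})$ calls.

The sub-Gaussian tail bound that their proof uses follows from \eqref{eq:sure}. To meet their Assumption 3.1 literally, put $a=\min\{1,\sqrt{\rho-1}\}/2$, apply part a) with $a/100$ in place of $\sqrt{\rho-1}$, and multiply each sample by an independent factor $1\pm a$. An algorithm can simulate this factor, so the lower bound persists. The norm of the noise now always lies within $2\%$ of $a\|\nabla f(x)\|$, which implies that assumption and SGC. The Frobenius bound is lost, but their theorem does not assume it.

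We trace the discrepancy to their Lemma A.10(a), which is quoted from \cite{JNG19}. In that paper, controlling the noise along two coupled runs requires either Lipschitz sample gradients together with a small step size, or an extra factor $d$ in the complexity.
\end{remark}

\section{Stochastic Second-Order Methods}

\begin{algorithm}[t]
\caption{Subspace Selection at a Point $x$}\label{alg:sub}
\textbf{Set} $\bar H$ to be the average of $n_H=\lceil(80\sigma)^{q/(q-1)}\rceil$ sampled Hessians at $x$.\\
\textbf{Sample} $\lambda$ uniformly from $\{1,2,4,\dots,2^{\iota-1}\}$.\\
\textbf{Output} $\lambda$ and the span $\cV$ of the eigenvectors of $\bar H$ with eigenvalue at most $-\lambda/4$.
\end{algorithm}

In this section we show that sampled Hessians reduce the cost of one escape to $\sigma^{q/(q-1)}$, which is read as $\sigma$ when $q=\infty$. SCRN averages about $\sigma^2$ Hessians, enough to be accurate in all directions. Far fewer suffice for the average $\bar H$ to be negative, with constant probability, in the one escape direction $u$. The average then has spurious negative eigenvalues too, but the Frobenius bound limits their number to about $\sigma$. A perturbation drawn from the negative eigenspace of $\bar H$ has a component along $u$ that does not shrink with $d$. Under SGC, about $\sigma$ gradients are enough to average the noise below this component.

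\begin{theorem}\label{th:second}
Let $q\in[2,\infty]$.
\begin{enumerate}[label=\alph*),leftmargin=15pt]
\item Let $d\ge\ep^{-C}$. For every algorithm that makes at most $c\,\bD\sigma^{q/(q-1)}$ second-order calls, there is a $q$-instance satisfying \eqref{eq:sure} on which it outputs an $\ep$-local minimizer with probability at most $0.1$.
\item Choose \eqref{eq:par} with $\cT=C_1\iota$ and $\eta=c_2\alpha^2\beta^2/(\iota\rho(L+\sigma))$. On every $q$-instance, with probability at least $0.9$, the second-order version of Algorithm~\ref{alg:main} outputs an $\ep$-local minimizer within
\[
\tO\Big(\bD\big(\sigma^{q/(q-1)}+\rho(L+\sigma)\big)\Big)=\tO\big(\ep^{-2-\frac1{2(q-1)}}\big)
\]
calls. Here $\tO$ hides powers of $\log(1/\ep)$, and the bound does not depend on $d$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $q=4$ and small $\ep$, the two bounds match at $\tT(\Delta\sigma_2^{4/3}L_H^{-1/6}\ep^{-13/6})$. This improves on SCRN by a factor $\ep^{-1/3}$ under the same assumptions. It also confirms, for all algorithms, the expectation in \cite{RBGM20} that the deterministic rate needs a further assumption.
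\end{remark}

\begin{remark}
As in the higher-order results of \cite{RBGM20}, only $f$ is required to have a Lipschitz Hessian, and each sample is used at one point. Their zeroth-order results assume Lipschitz sample Hessians and evaluate each sample at several points, so our lower bounds do not apply to them. We do not claim that the dependence on $\rho$ in our upper bounds is optimal.
\end{remark}

\section{Summary}

Strong growth removes the cost of noise from gradient descent, but it does not remove it from the escape of saddle-points. In the model of \cite{RBGM20}, local minimizers cost $\tT(\ep^{-5/2})$ first-order calls or $\tT(\ep^{-13/6})$ second-order calls, for every fixed $\rho>1$. Our first-order lower bound uses quasi-polynomial dimension. It remains to find the first-order complexity when $d$ is a given power of $1/\ep$.

\appendix

\section{Proof of Theorems~\ref{th:first}a) and~\ref{th:second}a)}

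Symbols introduced in an appendix are local to it. Here $\poly$ stands for a quantity bounded by $\ep^{-C}$, with an absolute exponent that does not depend on $d$. Since $\ep$ is small, $\bD$, $\sigma$ and $1/(\rho-1)$ are such quantities. By the choice of the constant in the lower bound on $d$, every occurrence of $\poly$ is at most $d^{1/100}$.

\medskip
\textbf{Preliminaries I: the objective.} Fix a smooth even function $\psi:\R\to[0,1]$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$. Put $\delta=d^{-1/3}$ and
\[
S(a)=\int_0^a\psi,\qquad S_\delta(a)=\delta S(a/\delta),\qquad \Psi(a)=1-\psi(4a),\qquad \Psi_+(a)=\Psi(\max\{a,0\}).
\]
Let $T=\lfloor c\bD\rfloor$, and let $N$ be an integer with $T\le N\le\poly$, to be chosen. The algorithm makes $N-1$ queries, and we treat its output as query number $N$. At most $\poly$ coordinates of $x$ will be given names, among them $y_1,\dots,y_T$ and $v_1,\dots,v_N$. With $y_0=v_0=1$, $\mu=1/N$ and $R=N^2$, define
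\begin{align*}
h(x)&=-\frac12\sum_{j=1}^T\Psi(y_{j-1})S(y_j)^2-\mu\sum_{i=1}^N\Psi_+(v_{i-1})\big(2+S(v_i)\big),\\
f(x)&=\psi(\|x\|/R)\,h(x)+\frac\mu2\|x\|^2 .
\end{align*}
The $y$-chain contains the saddle-points. The $v$-chain keeps the gradient nonzero for $N$ rounds, so that SGC leaves room for a little noise.

\begin{lemma}\label{lm:obj}
\begin{enumerate}[label=\alph*),leftmargin=15pt,noitemsep]
\item $f(0)-\inf f\le2T+4$, and $\|\nabla^2f\|,\|\nabla^3f\|\le C$.
\item If $\|x\|\ge R$ or $|y_T|<1$, then $\|\nabla f(x)\|\ge1/8$ or $\lambda_{\min}(\nabla^2f(x))\le-1/2$.
\item If $v_N\le1/2$, then $\|\nabla f(x)\|\ge\mu/2$.
\end{enumerate}
\end{lemma}

We will construct $F=f+W$ with $\E W=0$, and run the algorithm on $F(Ux,\xi)$ for a Haar-random orthogonal matrix $U$. Write $z_t=Ux_t$ for the rotated queries and $\xi_t$ for the samples. Let $V_t$ be the span of $z_t$, of $\nabla F(z_t,\xi_t)$ and, for the second-order oracle only, of all eigenspaces of $\nabla^2F(z_t,\xi_t)$ of dimension at most $d/2$. Let $P$ be the projection onto the named coordinates. The next lemma is a standard consequence of rotation invariance; compare \cite{CDHS20} and \cite[Lemma 7.1]{ZWZ26}.

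\begin{lemma}\label{lm:rot}
There are random vectors $g_1,\dots,g_N$ and a number $\nu\le\poly\cdot d^{-1/2}$ such that $z_t\in\R g_t+\sum_{t'<t}V_{t'}$ for all $t$, and the following event $\mathcal G$ has probability at least $0.98$: whenever $g\in\spn(g_1,\dots,g_N)$ and $z-g$ is supported on the named coordinates, $\|Pg\|\le\nu\|z\|$.
\end{lemma}

The noise for saddle $j$ is switched on by the gate
\[
G_j(x)=\psi(4v_N)\,\Psi(y_{j-1})\prod_{i=j}^T\psi(8y_i).
\]
For a $C^2$ function $Q$, put $[Q]=\sup_x\big(|Q|/\delta^2+\|\nabla Q\|/\delta+\|\nabla^2Q\|_F\big)$. Call a function $u$ \emph{tame} if $|u|\le C\delta$, $\|\nabla u\|\le C$ and $\|\nabla^2u\|_F\le C/\delta$ everywhere. For example, $S_\delta(y_j)$ is tame. By the product rule, $[uu']\le C$ for tame $u$ and $u'$.

\begin{lemma}\label{lm:gate}
If $[Q_j]\le\kappa$ for all $j$, then $W=\psi(\|x\|/R)\sum_jG_jQ_j$ satisfies $\|\nabla W\|\le2\kappa\delta$ and $\|\nabla^2W\|_F\le2\kappa$.
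\end{lemma}

\textbf{Preliminaries II: labels and records.} For Theorem~\ref{th:first}a), set
\[
n=\Big\lfloor\frac{c\sigma^2}{\log^2(1/\ep)}\Big\rfloor,\quad N=nT,\quad p=\frac1{100N},\quad K=p^{-2},\quad J=\lceil\log_2K\rceil,\quad \theta=d^{-1/4}.
\]
Then $J\le C\log(1/\ep)$, $2^J\le\poly$ and $2^{-J}\sqrt K\le p$.

Each saddle $j$ has its own \emph{block} of named coordinates. We drop the index $j$ inside a block. The block consists of $y=y_j$, labels $\ell\in\R^K$, and records $a_1,\dots,a_{J-1}\in\R^K$ and $Z\in\R^{K\times K}$. We write $b=(y,a_1,\dots,a_{J-1},Z)$ and $a_J=Z\mathbf 1/\sqrt K$. The last record is a matrix because it will be written by rows and read by columns. This ensures that the side effect of one reading is never read again. For $1\le i\le J$ and $1\le k\le K$, let $e_{i,k}$ be the unit vector with $\langle e_{i,k},b\rangle=a_{i,k}$. These vectors are orthonormal.

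The labels determine weights
\[
w_k(\ell)=\frac{\chi_k}{\sqrt n}\,\psi\Big(\frac1n\sum_{k'}\chi_{k'}\Big),\qquad \chi_k=1-\psi(\ell_k/\theta),
\]
which satisfy $\|w\|^2\le2$. For $u\in\R^K$, put $\bar u=K^{-1/2}\sum_kS_\delta(u_k)$ and
\[
\mathsf{rd}(u)=S_\delta\Big(\sum_kw_kS_\delta(u_k)\Big),\qquad \mathsf{wr}_k(u)=S_\delta(u_k)-K^{-1/2}\big(\bar u-S_\delta(\bar u)\big).
\]
When $\|u\|\le\delta/2$, these are simply $\langle w,u\rangle$ and $u_k$. For a sample $k\in\{1,\dots,K\}$, let $Z_{\cdot k}$ be column $k$ of $Z$ and define
\begin{gather*}
\tau_i=2^{-i}\,\mathsf{rd}(a_i)\quad(1\le i<J),\qquad \tau_J=2^{-J}\sqrt K\,\mathsf{rd}(Z_{\cdot k}),\qquad \tau_0=S_\delta(y)-\sum_{i=1}^J\tau_i,\\
Q_k=S_\delta(y)\,\tau_J-\sqrt n\sum_{i=1}^J2^i\,\mathsf{wr}_k(a_i)\,\tau_{i-1}.
\end{gather*}
Informally, $\tau_i$ is the part of $y$ that has passed through the oracle $i$ times.

\begin{lemma}\label{lm:size}
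$[Q_k]\le CJ\sqrt n$ for all $k$, and $\big[\frac1K\sum_kQ_k\big]\le CpJ\sqrt n$.
\end{lemma}

Write $Q_{j,k}$ and $\ell_{j,k}$ for $Q_k$ and $\ell_k$ in block $j$, and let
\begin{equation}\label{eq:noise}
W_k(x)=\psi\Big(\frac{\|x\|}R\Big)\sum_jG_jQ_{j,k}+s\,\psi\Big(\frac{\|x\|}{d^{1/4}}\Big)\sum_jG_jS(\ell_{j,k}),\qquad W_*=-\frac{1-p}{pK}\sum_kW_k .
\end{equation}
The sample $\xi$ equals each $k$ with probability $(1-p)/K$, and equals $*$ with probability $p$. Then $F=f+W_\xi$ has mean $f$.

The Hessian of $\psi(\|x\|/d^{1/4})$ has operator norm at most $Cd^{-1/2}$, and hence Frobenius norm at most $C$. So the second term of $W_k$ has gradient norm and Hessian Frobenius norm at most $s\cdot\poly$. We fix $s$, with $1/s\le\poly$, so that this bound is at most $p\mu\min\{1,\sqrt{\rho-1}\}/4$.

\begin{lemma}\label{lm:stuck}
Run a first-order algorithm with the noise \eqref{eq:noise}. Suppose that $\mathcal G$ holds and that $\xi_1,\dots,\xi_N$ are distinct and different from $*$. Then $\|z_N\|\ge R$ or $|y_T(z_N)|<1$.
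\end{lemma}

\textbf{Finishing the proof.} For a large absolute constant $B$, the instance $4B^2F(Ux/B,\xi)$ has a mean with $1$-Lipschitz Hessian, $C$-Lipschitz gradient and initial gap at most $\bD$. This follows from Lemma~\ref{lm:obj}a), taking $c$ small in the definition of $T$. After this rescaling, the points in Lemma~\ref{lm:obj}b) are not $1$-local minimizers, and the Hessian noise is multiplied by $4$. It therefore suffices to check three things for $F=f+W$:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\|\nabla^2W\|_F$ has $L^q$ norm at most $\sigma/4$;
\item $\|\nabla W\|\le\sqrt{\rho-1}\,\mu/2$;
\item with probability at least $0.9$, $\|z_N\|\ge R$ or $|y_T(z_N)|<1$.
\end{enumerate}
Indeed, $W$ is supported on $\{|v_N|\le1/2\}$, so (ii) and Lemma~\ref{lm:obj}c) give \eqref{eq:sure} and hence SGC. Averaging over $U$ in (iii) gives one rotation on which the algorithm fails with probability at least $0.9$.

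\begin{proof}[Proof of Theorem~\ref{th:first}a)]
By Lemmas~\ref{lm:gate} and~\ref{lm:size} and the choice of $s$, every sample, including $*$, satisfies
\[
\|\nabla^2W_\xi\|_F\le CJ\sqrt n+1\le\sigma/4,\qquad \|\nabla W_\xi\|\le\sigma\delta+\sqrt{\rho-1}\,\mu/4 .
\]
This gives (i) with $q=\infty$, and (ii). It also bounds the rescaled sample Hessians by $C+\sigma\le2\sigma$. The hypotheses of Lemma~\ref{lm:stuck} fail with probability at most $0.02+Np+N^2/K<0.1$, which gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:second}a)]
Here the only named coordinates are the $y_j$ and the $v_i$. Let $n=\lfloor c\sigma^{q/(q-1)}\rfloor$ and $N=\lfloor nT/100\rfloor$, let $\xi$ be Bernoulli with mean $1/n$, and put
\[
W=(1-n\xi)\,\psi(\|x\|/R)\sum_jG_j\,S_\delta(y_j)^2/2 .
\]
Since $\|1-n\xi\|_{L^q}\le2n^{1-1/q}$, Lemma~\ref{lm:gate} gives (i) and (ii).

Let $j_t=1+\sum_{t'<t}\xi_{t'}$. By Markov's inequality, $j_N\le T$ with probability at least $0.99$. On this event and $\mathcal G$, we show by induction that $\sum_{t'<t}V_{t'}$ lies in the span of $g_1,\dots,g_{t-1}$ and the coordinate directions $y_j$ ($j<j_t$) and $v_i$ ($i<t$).

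Assume this at time $t$. If $\|z_t\|\ge2R$, then $V_t=\R z_t$. Otherwise Lemma~\ref{lm:rot} gives $|y_j|,|v_i|\le2R\nu<\delta$ at $z_t$ for all $j\ge j_t$ and $i\ge t$. Near $z_t$, the sample is then a smooth function of $\|x\|^2$, $y_1,\dots,y_{j_t-1}$ and $v_1,\dots,v_t$, plus the term
\[
-\tfrac12\,n\xi_t\,\psi(\|x\|/R)\,\Psi(y_{j_t-1})\,y_{j_t}^2 .
\]
So its gradient lies in the span of $z_t$ and the directions $y_j$ ($j<j_{t+1}$) and $v_i$ ($i\le t$). Its Hessian is a multiple of the identity plus a matrix with range in that span. Thus $V_t$ lies in that span, which completes the induction. At $t=N$ we obtain $|y_T(z_N)|\le\nu\|z_N\|$, and (iii) follows.
\end{proof}

\subsection{Proofs of Lemmas related to the Lower Bounds}

\begin{proof}[Proof of Lemma~\ref{lm:obj}]
We have $-2T-4\le h\le0$ and $\|\nabla h\|\le C\sqrt T$. Each term of $h$ has bounded derivatives and involves at most two neighbouring coordinates, so $\|\nabla^2h\|,\|\nabla^3h\|\le C$. For $k\le3$, the $k$-th derivative of $\psi(\|x\|/R)$ has norm at most $CR^{-k}$. This gives a). It also gives $\|\nabla f\|\ge\mu R-C\sqrt T\ge1$ when $\|x\|\ge R$. So assume that $\|x\|<R$.

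For b), let $j$ be the least index with $|y_j|<1$. Then
\[
\partial_{y_j}f=-(1-\mu)y_j-\tfrac12\Psi'(y_j)S(y_{j+1})^2,
\]
where the last term is absent if $j=T$. The two terms do not have opposite signs. If $|y_j|\ge1/4$, the gradient thus has norm at least $1/8$. If $|y_j|<1/4$, then $\partial^2_{y_j}f=-(1-\mu)\le-1/2$.

For c), let $i$ be the least index with $v_i\le1/2$. Then $\partial_{v_i}f\le\mu(v_i-\psi(v_i))\le-\mu/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:rot}]
Let $\mathcal S_t=\sum_{t'<t}V_{t'}$. Let the history before round $t$ consist of the algorithm's random seed, the earlier $z_{t'},\xi_{t'},g_{t'}$, and the restriction of $U^\top$ to $\mathcal S_t$. The history determines all earlier answers, because a returned Hessian acts as a scalar on the corresponding $V_{t'}^\perp$. It therefore determines $x_t$.

Given the history, the restriction of $U^\top$ to $\mathcal S_t^\perp$ is a uniformly random isometry onto $(U^\top\mathcal S_t)^\perp$. This follows by induction from the invariance of Haar measure, since each round only evaluates $U$, and then $U^\top$, at vectors that are already determined. Hence the component of $z_t$ in $\mathcal S_t^\perp$, if it is nonzero, has a uniformly random direction. Give this direction an independent length with the appropriate scaled chi distribution, and add an independent Gaussian vector in $\mathcal S_t$. The result $g_t$ has conditional law $\mathcal N(0,I_d/d)$, and $z_t\in\R g_t+\mathcal S_t$. If the component is zero, draw $g_t$ independently.

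The matrix $\Gamma=(g_1,\dots,g_N)$ thus has independent $\mathcal N(0,1/d)$ entries. With $D$ named coordinates, $\E\|P\Gamma\|_F^2=ND/d$ and $\E\|\Gamma^\top\Gamma-I_N\|_F^2=N(N+1)/d$. With probability at least $0.98$, we have $\|P\Gamma\|\le10\sqrt{ND/d}$ and all singular values of $\Gamma$ exceed $3/4$. Then $\|Pg\|\le\nu\|g-Pg\|$ on the range of $\Gamma$, with $\nu=20\sqrt{ND/d}$. Finally, $g-Pg=z-Pz$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:gate}]
If $G_j(x)\ne0$, then $|y_i|<1/4$ for all $i\ge j$, so $G_{j'}(x)=0$ for all $j'>j$. Hence the nonnegative functions $\psi(\|x\|/R)G_j$ sum to at most $1$. Their gradients have norm at most $\poly$, and their Hessians have Frobenius norm at most $\poly\cdot\sqrt d$. The product rule gives $\|\nabla W\|\le\kappa(\delta+\poly\cdot\delta^2)$ and $\|\nabla^2W\|_F\le\kappa(1+\poly\cdot(\delta+\delta^2\sqrt d))$. It remains to note that $\delta^2\sqrt d=d^{-1/6}$.
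\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:size}]
Let $\phi=\sum_kw_kS_\delta(u_k)$. Since $\|w\|^2\le2$, we have $\|\nabla_u\phi\|\le C$ and $\|\nabla_u^2\phi\|_F\le C/\delta$. The derivatives $\nabla_\ell\phi$, $\nabla_\ell\nabla_u\phi$ and $\nabla^2_\ell\phi$ have Frobenius norms at most $\poly$ times $\delta/\theta$, $1/\theta$ and $\delta/\theta^2$. As $\delta/\theta=d^{-1/12}$, these are at most $1$, $1/\delta$ and $1/\delta$. So $\mathsf{rd}=S_\delta(\phi)$ is tame.

Likewise $\|\nabla\bar u\|\le1$, $\|\nabla^2\bar u\|_F\le C/\delta$ and $|K^{-1/2}\bar u|\le2\delta$. Thus $S_\delta(\bar u)$ and $\mathsf{wr}_k$ are tame, and
\[
\frac1K\sum_k\mathsf{wr}_k(u)=K^{-1/2}S_\delta(\bar u)=p\,S_\delta(\bar u).
\]
Substituting orthonormal linear forms for $u$ preserves tameness. Hence $\tau_J/p$ and $2^i\tau_{i-1}$ ($1\le i\le J$) are tame; for $\tau_0$, sum a geometric series. This proves the first bound.

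For the second, the two products in $Q_k$ that involve $\tau_J$, one of them through $\tau_0$, already carry a factor $p$. Every other product depends on $k$ only through $\mathsf{wr}_k$, and gains a factor $p$ when it is averaged.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:stuck}]
Write $k_t=\xi_t$. Phase $j$ consists of the rounds $(j-1)n<t\le jn$. For $t$ in phase $j$, all block notation refers to block $j$, and $t'$ ranges over the earlier rounds of this phase. Let $O_t$ be the span of blocks $1,\dots,j-1$ and the directions $v_1,\dots,v_{t-1}$. Write $e_y$ and $e^\ell_k$ for the directions of $y$ and $\ell_k$. Define the following vectors in block $j$:
\[
r_t=s\,e^\ell_{k_t}+\psi(\|z_t\|/R)\,\nabla\big(Q_{k_t}-S(y)^2/2\big)(z_t),\qquad c_{i,k}=e_y+2^i\sqrt n\,e_{i,k}.
\]
The vector $c_{i,k}$ is one unit of $y$ together with its record at level $i$. By Lemma~\ref{lm:size}, the label part of $r_t$ is within $\poly\cdot\delta$ of $s\,e^\ell_{k_t}$.

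Let $A=\ep^{-C}$, with an exponent larger than those of all the terms $\poly$ below, none of which depends on $A$. Since $J\le C\log(1/\ep)$, the bound on $d$ ensures that $A^{J+2}\le d^{1/100}$. We prove the following two statements by induction on $t$.
\begin{enumerate}[label=(\Roman*)]
\item $z_t=g+o+\sum_{t'}\lambda_{t'}r_{t'}$ for some $g\in\spn(g_1,\dots,g_t)$, some $o\in O_t$ and some scalars $\lambda_{t'}$. All earlier queries and answers have this form too.
\item The $b$-part of $r_t$ is $\sum_{i=1}^J\alpha_{t,i}\,c_{i,k_t}+\mathrm{col}_t+\mathrm{err}_t$, where
\[
|\alpha_{t,i}|\le A^i\nu,\qquad \|\mathrm{col}_t\|\le A^{J+2}\nu,\qquad \|\mathrm{err}_t\|\le\poly\cdot\nu,
\]
and $\mathrm{col}_t$ is supported on column $k_t$ of $Z$. Moreover, $\langle r_t,e_{i,k}\rangle=0$ for all $i$, unless $k$ is $k_t$ or some $k_{t'}$.
\end{enumerate}
Statement (I) holds for $t=1$. Assume (I) for round $t$ and (II) for the earlier rounds.

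\emph{Step 1: the labels bound the coefficients.} On $\mathcal G$ we have $\|Pg\|\le\nu\|z_t\|$. So the label part of $z_t$ differs from $s\sum_{t'}\lambda_{t'}e^\ell_{k_{t'}}$ by at most $\nu\|z_t\|+\poly\cdot\delta\|\lambda\|_1$. The $k_{t'}$ are distinct, so $s\|\lambda\|_1/\sqrt n\le2\|z_t\|+\poly\cdot\delta\|\lambda\|_1$. Absorbing the last term gives
\begin{equation}\label{eq:coef}
\|\lambda\|_1\le\poly\cdot\|z_t\|,\qquad \Big\|\ell(z_t)-s\sum_{t'}\lambda_{t'}e^\ell_{k_{t'}}\Big\|\le\poly\cdot\delta\|z_t\| .
\end{equation}
Together with (II), this yields
\begin{equation}\label{eq:amp}
\|b(z_t)\|\le\poly\cdot A^{J+2}\nu\|z_t\|\le d^{-2/5}\|z_t\| .
\end{equation}
If $\|z_t\|\ge2R$, then $r_t=s\,e^\ell_{k_t}$ and (II) is trivial. In Steps 2 and 3 we assume that $\|z_t\|<2R$.

\emph{Step 2: the records account for almost all of $y$.} The label error in \eqref{eq:coef} is now less than $\theta$. So only the labels $k_{t'}$ can exceed $\theta$ in absolute value, and there are fewer than $n$ of them. Thus $w$ is supported on these labels, $\sqrt n\,w_{k_{t'}}\in[0,1]$, and $\sqrt n\,w_{k_{t'}}=1$ whenever $s|\lambda_{t'}|\ge3\theta$. In all cases,
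\begin{equation}\label{eq:miss}
|\lambda_{t'}|\,(1-\sqrt n\,w_{k_{t'}})\le3\theta/s .
\end{equation}
By \eqref{eq:amp}, $\|b(z_t)\|<\delta/2$. Freeze $\ell=\ell(z_t)$ and take the sample $k_t$. Near $b(z_t)$, each $\tau_i$ then agrees with a linear form in $b$ of norm at most $C$, which we also call $\tau_i$. Direct substitution gives, for $1\le i,i'\le J$,
\[
\tau_i(c_{i',k})=\sqrt n\,w_k\,\mathbf 1\{i=i'\},\qquad \tau_0(c_{i',k})=1-\sqrt n\,w_k .
\]
These forms involve $Z$ only through column $k_t$, so they vanish on every $\mathrm{col}_{t'}$. Apply them to the expansion (I). By (II), \eqref{eq:coef} and \eqref{eq:miss},
\[
|\tau_i(z_t)|\le\poly\cdot(A^i+1)\nu\quad(1\le i\le J),\qquad |\tau_0(z_t)|\le\poly\cdot(\theta A^J+1)\nu .
\]
Since $\theta A^J\le1$, we conclude that
\begin{equation}\label{eq:tau}
|\tau_i(z_t)|\le A^{i+1}\nu\qquad(0\le i\le J).
\end{equation}

\emph{Step 3: proof of (II).} Since $y-\tau_J=\sum_{i=1}^J\tau_{i-1}$, at $z_t$ we have
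\[
\nabla_b\big(Q_{k_t}-y^2/2\big)=-\sum_{i=1}^J\tau_{i-1}\,c_{i,k_t}\;+\;y\,\nabla_b\tau_J\;-\;\sqrt n\sum_{i=1}^J2^ia_{i,k_t}\nabla_b\tau_{i-1}.
\]
After multiplication by $\psi(\|z_t\|/R)\in[0,1]$, these are the three terms in (II). The coefficients of the first are bounded by \eqref{eq:tau}. Note that $\tau_J$ is not among them; this is where the amplification stops. The second term is supported on column $k_t$ and has norm at most $|y|\le(J+1)A^{J+1}\nu$. For the third, $k_t$ is new, so only $g$ contributes to $a_{i,k_t}(z_t)$, and $|a_{i,k_t}(z_t)|\le2R\nu$. The last claim of (II) holds because $w$ is supported on the $k_{t'}$.

\emph{Step 4: proof of (I) for round $t+1$.} If $\|z_t\|\ge2d^{1/4}$, the answer is $\mu z_t$. Otherwise (I), $\mathcal G$ and \eqref{eq:amp} show that $|y_i|<1/8$ for $i\ge j$ and $|v_i|<1/8$ for $i\ge t$. Near $z_t$, all terms of $h$ and $W$ that belong to later saddles, or to links of the $v$-chain after the $t$-th, therefore vanish. Also $G_j=\Psi(y_{j-1})$, and the earlier gates depend only on earlier blocks.

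Modulo $z_t$, $O_t$ and the direction $v_t$, the answer is thus a multiple of $r_t$. Indeed, it equals $\Psi(y_{j-1})r_t$ if $\|z_t\|<2R$, because then $|\ell_{k_t}|<\theta$. It is a multiple of $e^\ell_{k_t}$ if $\|z_t\|\ge2R$. Lemma~\ref{lm:rot} now gives (I) for $t+1$. When a phase ends, all of its vectors $r_t$ are absorbed into $O_{t+1}$.

This completes the induction. Round $N$ lies in phase $T$, so \eqref{eq:amp} gives $|y_T(z_N)|\le d^{-2/5}\|z_N\|$, which proves the lemma.
\end{proof}

\section{Proof of Theorems~\ref{th:first}b) and~\ref{th:second}b)}

Let $c_0=10^{-4}$ and $c_1=c_0/700$. We then choose $C_1$ sufficiently large and $c_2$ sufficiently small. In both versions this ensures that
\begin{equation}\label{eq:small}
24\rho L\eta\le1,\qquad 9\rho\lambda\eta\le1,\qquad \cT r=\frac{c_1}{\iota\sqrt\lambda}.
\end{equation}
Consider an escape step from $x$ to $x^+$. Write $g=\nabla f(x)$, $H=\nabla^2f(x)$ and $\gamma=-\lambda_{\min}(H)$. We say that the run \eqref{eq:inner} \emph{exits} if $\|z_t\|>r$ for some $t\le m$. The first lemma says that exits produce descent, and that an escape step does little harm at any point. The second says that exits are likely enough at a saddle-point.

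\begin{lemma}\label{lm:descent}
For every $x$,
\[
\E f(x^+)\le f(x)+\frac14\|g\|^2+\frac{\alpha^2}{8\cT}\Big(\frac{7c_1}{\iota}-\PP(\text{exit})\Big).
\]
\end{lemma}

\begin{lemma}\label{lm:exit}
If $\|g\|\le1$ and $\gamma\ge1$, then $\PP(\text{exit})\ge c_0/\iota$ in both versions.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{th:first}b) and~\ref{th:second}b)]
By smoothness and SGC, a gradient step lowers $f$ by at least $\|g\|^2/(2\rho L)=\pi\|g\|^2$ in expectation. Such a step is taken with probability at least $1/2$. Put $D=c_0\alpha^2/(8\iota\cT)\le1/4$. The two lemmas give
\begin{align*}
\E[f(x_{i+1})-f(x_i)\mid x_i]&\le\pi\Big(-\tfrac14\|g\|^2+0.01D-D\,\mathbf 1\{\|g\|\le1,\ \gamma\ge1\}\Big)\\
&\le\pi D\big(0.01-\mathbf 1\{x_i\text{ is not a $1$-local minimizer}\}\big).
\end{align*}
Summing over $i$, the output fails to be a $1$-local minimizer with probability at most $0.01+\bD/(\pi DI)\le0.02$. The expected number of calls is at most $I(1+\pi(2m+n_H))=\tO(\bD(\rho L+m+n_H))$, where $n_H=0$ in the first-order version. The actual number exceeds $50$ times this bound with probability at most $0.02$. Substituting $m$ and $n_H$ gives both results.
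\end{proof}

\subsection{Proofs of Lemmas related to the Upper Bounds}

Write \eqref{eq:inner} as $z_{t+1}=z_t-\eta G_t$, and let $\E_t$ denote expectation given the past. Put $h_t=\E_tG_t=\nabla f(x+z_t)-g$. By SGC,
\begin{equation}\label{eq:var}
\E_t\|G_t\|^2\le2\rho\big(\|h_t+g\|^2+\|g\|^2\big)\le6\rho\big(\|h_t\|^2+\|g\|^2\big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lm:descent}]
Condition on $\lambda$ and $z_0$. The function $\Phi(z)=\|z\|^2+(f(x+z)-f(x)-\langle g,z\rangle)/L$ has a $3$-Lipschitz gradient, and lies between $\frac12\|z\|^2$ and $\frac32\|z\|^2$. By \eqref{eq:var},
\[
\E_t\Phi(z_{t+1})\le\Phi(z_t)-2\eta\langle z_t,h_t\rangle-\frac\eta L\|h_t\|^2+9\rho\eta^2\big(\|h_t\|^2+\|g\|^2\big).
\]
By \eqref{eq:small}, the terms in $\|h_t\|^2$ can be dropped. Let $\tau$ be the exit time, capped at $m$. Summing up to $\tau$ gives
\[
2\eta\,\E\sum_{t<\tau}\langle z_t,h_t\rangle\le\tfrac32\beta^2r^2-\tfrac12r^2\,\PP(\text{exit})+9\rho\eta\cT\|g\|^2 .
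\]
For $t<\tau$ we have $z_t^\top Hz_t\le\langle z_t,h_t\rangle+r^3/2$ and $\sqrt\lambda\|z_t\|\le\alpha$. By Taylor's theorem, the average of $f(x\pm\sqrt\lambda z_t)-f(x)$ over the sign is at most $\frac\lambda2\langle z_t,h_t\rangle+\alpha^3/2$. We now average over $t^*$ and use $\lambda r^2=\alpha^2$, which gives
\[
\E f(x^+)-f(x)\le\frac{\alpha^2}{8\cT}\big(3\beta^2+4\alpha\cT-\PP(\text{exit})\big)+\frac94\rho\lambda\eta\|g\|^2 .
\]
The claim follows from \eqref{eq:par} and \eqref{eq:small}.
\end{proof}

To prove Lemma~\ref{lm:exit}, we compare two runs that use the same samples. Fix $\lambda$, starting points $z_0\ne z_0'$ of norm $\beta r$, and a rate $\kappa\ge1/32$. Let $\tau$ now be the first time at which either run exits, capped at $m$. Define
\[
w_t=\frac{z_t-z_t'}{(1+\eta\kappa)^t},\qquad \zeta_t=\mathbf 1\{t<\tau\}\,\eta\,\frac{(G_t-h_t)-(G_t'-h_t')}{(1+\eta\kappa)^{t+1}},\qquad V=\sum_{t<m}\E\|\zeta_t\|^2 .
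\]
Let $M=(I_d-\eta H)/(1+\eta\kappa)$, and let $\Pi$ project onto the eigenvectors of $H$ with eigenvalue at most $-\kappa$. Since the Hessian of $f$ is $1$-Lipschitz, for $t<\tau$ we have
\begin{equation}\label{eq:rec}
w_{t+1}=Mw_t-e_t-\zeta_t,\qquad \|e_t\|\le\eta r\|w_t\|,
\end{equation}
where $e_t$ is determined by the past.

\begin{lemma}\label{lm:pair}
At least one of the two runs exits with probability at least $1/2$, provided that
\begin{equation}\label{eq:cond}
\|\Pi w_0\|\ge100\max\big\{\cT r\|w_0\|,\ re^{-\cT/64},\ \sqrt V\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that neither run exits. Then $\|w_m\|\le2re^{-\cT/64}$. The matrix $M$ is a contraction on the kernel of $\Pi$, and its inverse is a contraction on the range of $\Pi$. As in the Lyapunov--Perron method, we solve \eqref{eq:rec} forwards on the kernel and backwards on the range:
\[
w_t=M^t(I_d-\Pi)w_0+M^{t-m}\Pi w_m+\sum_{s<m}K_{t,s}(e_s+\zeta_s).
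\]
Here $K_{t,s}=-M^{t-1-s}(I_d-\Pi)$ for $s<t$, and $K_{t,s}=M^{t-1-s}\Pi$ for $s\ge t$. These are deterministic contractions, and the $\zeta_s$ are martingale differences. Hence $Y_t=\|\sum_sK_{t,s}\zeta_s\|$, which is defined whether or not a run exits, satisfies $\E Y_t\le\sqrt V$.

Let $\bar w$ and $\bar Y$ be the averages of $\|w_t\|$ and $Y_t$ over $0\le t<m$. Averaging the identity over $t$, and separately taking $t=0$, gives
\[
\bar w\le\|w_0\|+\|w_m\|+\cT r\bar w+\bar Y,\qquad \|\Pi w_0\|\le\|w_m\|+\cT r\bar w+Y_0 .
\]
Since $\cT r\le1/2$, it follows that $\|\Pi w_0\|\le2\cT r\|w_0\|+2\|w_m\|+Y_0+\bar Y$. By \eqref{eq:cond}, this forces $Y_0+\bar Y\ge0.94\|\Pi w_0\|$. But $\E(Y_0+\bar Y)\le0.02\|\Pi w_0\|$, so Markov's inequality finishes the proof.
\end{proof}

The exponent $q/(q-1)$ comes from the following one-sided estimate, which is in the spirit of \cite{Fei06}.

\begin{lemma}\label{lm:scalar}
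Let $X_1,\dots,X_n$ be i.i.d.\ and centered, with $\|X_1\|_{L^q}\le\sigma$ and $n\ge(80\sigma)^{q/(q-1)}$. Then $\PP(\frac1n\sum_iX_i\le\frac14)\ge\frac1{40}$.
\end{lemma}

\begin{proof}
Let $a=\sigma(100n)^{1/q}$ and $X_i'=X_i\mathbf 1\{|X_i|\le a\}$. Then $n|\E X_1'|\le a/100$, and $X_i'=X_i$ for all $i$ with probability at least $0.99$. Let $S=\sum_i(X_i'-\E X_i')$ and $v=\E S^2$.

If $v\le a^2$, Cantelli's inequality gives $\PP(S\le a)\ge1/2$. Otherwise $\E S^4\le3v^2+4a^2v\le7v^2$, and H\"older's inequality gives $(\E|S|)^2\ge v^3/\E S^4\ge v/7$. As $S$ is centered, Cauchy--Schwarz then gives $\PP(S<0)\ge(\E|S|)^2/(4v)\ge1/28$. So with probability at least $1/28-1/100\ge1/40$, the sample mean is at most $2a/n\le20\sigma n^{1/q-1}\le1/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:exit}]
Let $u$ be a unit vector with $Hu=-\gamma u$. In each case below, $z_0'$ is the image of $z_0$ under a fixed isometry of $\cV$, so the two runs have the same law. If \eqref{eq:cond} holds with probability $p_0$ over $z_0$, then Lemma~\ref{lm:pair} shows that each run exits with probability at least $p_0/4$. We also use the Paley--Zygmund inequality in the following form: for a unit vector $e\in\cV$ and $k=\dim\cV$,
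\begin{equation}\label{eq:pz}
\PP\big(\langle e,z_0\rangle^2\ge\beta^2r^2/(2k)\big)\ge1/12 .
\end{equation}

\emph{a) First-order version.} Take $\kappa=\gamma$ and $z_0'=z_0-2\langle u,z_0\rangle u$. Then $\Pi w_0=w_0$ and $\|M\|\le1$. Integrating Assumption~\ref{as:hess} along the segment between the two runs gives $\E_t\|\zeta_t\|^2\le\eta^2\sigma^2\|w_t\|^2\mathbf 1\{t<\tau\}$. By \eqref{eq:rec},
\[
\E\big[\mathbf 1\{t<\tau\}\|w_t\|^2\big]\le\big((1+\eta r)^2+\eta^2\sigma^2\big)^t\|w_0\|^2\le2\|w_0\|^2 .
\]
Hence $V\le2\eta\sigma^2\cT\|w_0\|^2\le2c_2\|w_0\|^2$. On the event in \eqref{eq:pz} with $e=u$, we also have $\|w_0\|\ge\beta r/\sqrt d\ge100re^{-\cT/64}$. Together with \eqref{eq:small}, this gives \eqref{eq:cond}. Therefore $\PP(\text{exit})\ge1/48$.

\emph{b) Second-order version.} Take $\kappa=\gamma/32$.

\emph{The subspace.} Let $E=\bar H-H$. We have $\E\|E\|_F^2\le\sigma^2/n_H\le\sigma/80$. By Lemma~\ref{lm:scalar} and Markov's inequality, with probability at least $1/80$,
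\[
u^\top Eu\le1/4\qquad\text{and}\qquad\|E\|_F^2\le\sigma .
\]
Fix such an $\bar H$. Then $\|\bar H\|\le L+\sigma\le2^{\iota-1}/4$. Let $P_\lambda$ be the projection onto the subspace selected at scale $\lambda$. Every real number $a\le2^{\iota-1}/4$ satisfies
\[
a\le\frac\gamma2+\sum_{\lambda\ge\gamma}\frac\lambda4\,\mathbf 1\{a\ge\lambda/4\},
\]
where $\lambda$ runs over the dyadic scales of Algorithm~\ref{alg:sub}. Apply this to the spectral decomposition of $-\bar H$. Since $-u^\top\bar Hu\ge3\gamma/4$, we get $\sum_{\lambda\ge\gamma}\lambda\|P_\lambda u\|^2\ge\gamma\ge1$. So with probability at least $1/\iota$, the sampled scale satisfies
\begin{equation}\label{eq:overlap}
\lambda\ge\gamma,\qquad \|P_\lambda u\|^2\ge1/(\lambda\iota).
\end{equation}
Fix such a $\lambda$, and note that $\gamma r^2\le\lambda r^2\le1$. Put $k=\dim\cV\ge1$ and $X=\sigma/(k\lambda^2)$. Then
\begin{equation}\label{eq:trace}
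\frac{\E\,z_0^\top Hz_0}{\beta^2r^2}=\frac{\mathrm{tr}(P_\lambda H)}k\le-\frac\lambda4+\frac{\|E\|_F}{\sqrt k}\le\lambda\Big(\sqrt X-\frac14\Big).
\end{equation}

\emph{The noise.} Let $B=H+\gamma I_d$ and $\cE(z)=z^\top Bz$, so that $0\preceq B\preceq2LI_d$. For $t<\tau$ we have $\|h_t-Bz_t\|\le2\gamma r$, and hence $-2\langle Bz_t,h_t\rangle\le4\gamma-\|h_t\|^2$. By \eqref{eq:var} and \eqref{eq:small},
\[
\E_t\,\cE(z_{t+1})\le\cE(z_t)-\frac\eta2\big(\|h_t\|^2+1\big)+5\eta\gamma .
\]
Multiply by the decreasing weights $\omega_t=(1+\eta\kappa)^{-t-1}\le1$ and sum over $t<\tau$. As $\cE\ge0$ and $\sum_t\eta\omega_t\le32/\gamma$, summation by parts gives, for fixed starting points,
\[
\frac\eta2\,\E\sum_{t<\tau}\omega_t\big(\|h_t\|^2+1\big)\le\cE(z_0)+160 .
\]
The same holds for the second run. Using \eqref{eq:var} once more,
\begin{equation}\label{eq:V}
V\le C\rho\eta\big(1+\cE(z_0)+\cE(z_0')\big).
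\end{equation}

\emph{Case 1: $X\ge1/64$ (the subspace is small).} Let $e=P_\lambda u/\|P_\lambda u\|$ and $z_0'=z_0-2\langle e,z_0\rangle e$. By \eqref{eq:trace}, $\E\,\cE(z_0)\le\sqrt X+1\le CX$. By \eqref{eq:pz}, \eqref{eq:V} and Markov's inequality, with probability at least $1/24$ we have both $\|w_0\|^2\ge\beta^2r^2/k$ and $V\le C\rho\eta X$. Since $u$ lies in the range of $\Pi$, \eqref{eq:overlap} then gives
\[
\|\Pi w_0\|^2\ge\langle u,w_0\rangle^2\ge\frac{\|w_0\|^2}{\lambda\iota}\ge\frac{\alpha^2\beta^2X}{\sigma\iota}.
\]
The three parts of \eqref{eq:cond} follow from \eqref{eq:small}, the choice of $C_1$, and the choice of $c_2$, respectively.

\emph{Case 2: $X<1/64$ (the subspace is too large to be spurious).} Let $z_0'=-z_0$. By \eqref{eq:trace} and $\lambda\ge\gamma$, we have $\E\,\cE(z_0)\le\frac78\gamma\beta^2r^2$. So with probability at least $1/15$, $\cE(z_0)\le\frac{15}{16}\gamma\|z_0\|^2\le1$. On this event $V\le C\rho\eta$. Also, since $\cE(z_0)\ge\frac{31}{32}\gamma\|z_0-\Pi z_0\|^2$ and $\lambda\le8(L+\sigma)$,
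\[
\|\Pi w_0\|^2\ge\frac{\|w_0\|^2}{31}\ge\frac{\alpha^2\beta^2}{62(L+\sigma)}.
\]
Again \eqref{eq:cond} follows.

In both cases \eqref{eq:cond} holds with probability at least $1/24$ over $z_0$. Hence $\PP(\text{exit})\ge\frac1{80}\cdot\frac1\iota\cdot\frac1{96}\ge c_0/\iota$.
\end{proof}

\end{document}
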